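# On the Complexity of Single-Loop Stochastic Implicit Differentiation under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-loop Stochastic Approximate Implicit Differentiation (SSAID) reaches $\|\nabla\Phi\|^2\le\epsilon$ in $\mathcal O(\kappa^{14}\epsilon^{-2})$ oracle calls when the lower-level problem is strongly convex. Zhou, Luo, Dai and Ye proved this bound and asked whether their analysis extends to the Polyak–Łojasiewicz (PL) condition. We show that the rate does not extend, and we determine what replaces it. With noise level $\sigma$ and optimally tuned constant step sizes, the worst-case complexity of SSAID under the PL condition is
$$\Theta\big(\kappa^{8}\epsilon^{-2}+\sigma^2\kappa^{21}\epsilon^{-5}\big),$$
with no logarithmic gap. If the two auxiliary step sizes are equal, as in the strongly convex theory, more than $\exp(\epsilon^{-1/2})$ iterations are needed, even without noise. The cause is growth of the warm-started adjoint variable along the kernel of the lower-level Hessian. Projecting that variable onto a ball lowers the complexity to $\mathcal O(\kappa^4\epsilon^{-1}+\sigma^2\kappa^{10}\epsilon^{-2})$.

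## 1 Introduction

Bilevel optimization (BLO) models learning tasks in which one training problem sits inside another, such as hyperparameter tuning [11] and meta-learning [10]. We study
$$\min_x\ \Phi(x)=\min_{y\in Y^*(x)}f(x,y),\qquad Y^*(x)=\arg\min_y g(x,y),\tag{1}$$
where $f=\mathbb E_\xi F(\cdot\,;\xi)$ and $g=\mathbb E_\zeta G(\cdot\,;\zeta)$.

Approximate Implicit Differentiation (AID) estimates $\nabla\Phi$ from an approximate lower-level solution $y$ and an approximate solution $v$ of the adjoint system $\nabla^2_{yy}g\,v=\nabla_yf$. Multi-loop methods [12, 15, 1] refine both before each update of $x$. SSAID takes one warm-started step on each of $y$, $v$ and $x$, with step sizes $\alpha$, $\eta$ and $\beta$.

Zhou et al. [22] analyze SSAID with $\alpha=\eta$ for strongly convex $G$, keeping track of the condition number $\kappa$. Their proof relies on a uniform bound on $v$, and they leave the PL case open. An extension looks plausible: PL gives linear convergence in $y$, and on the solution set the kernel component of $v$ does not enter the hypergradient. However, nothing in SSAID contracts this component, and the warm start carries it through the entire run.

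**Contributions.**

- **Lower bound.** For all constant step sizes with $\alpha,\eta\le1/L$, SSAID needs $\Omega(\kappa^8\epsilon^{-2}+\sigma^2\kappa^{21}\epsilon^{-5})$ iterations. If $\eta\ge\alpha/2$, its worst-case error after $K$ iterations decays no faster than $1/\log^2K$ (Theorem 5).
- **Matching upper bound.** The polynomial bound is attained with $\eta/\alpha\asymp\sqrt\epsilon/\kappa^2$ (Theorem 9).
- **A repair.** One projection of $v$ per iteration restores the $\epsilon^{-2}$ rate on the whole PL class (Theorem 9).

## 2 Related Work

All rates are converted to the criterion $\|\nabla\Phi\|^2\le\epsilon$. Under strong convexity, multi-loop AID costs $\tilde{\mathcal O}(\kappa^9\epsilon^{-2})$ [15, 1], and single-loop stochastic methods are analyzed in [8, 7, 22]. For noiseless single-loop AID, the bound $\mathcal O(\kappa^6\epsilon^{-1})$ of [16] was improved to $\tilde{\mathcal O}(\kappa^5\epsilon^{-1})$ in [23]. Chen, Ji and Zhang [5] prove an $\Omega(\kappa^4\epsilon^{-2})$ lower bound for stochastic Hessian-vector methods.

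Under PL, Xiao et al. [20] give a deterministic multi-loop method, and Huang [14] treats Hessians that are nonsingular at the solution. Kwon et al. [18] and Chen, Xu and Zhang [6] allow non-isolated solutions and use first-order penalty methods. The latter obtain $\tilde{\mathcal O}(\kappa^{12}\epsilon^{-3})$ in the stochastic case. Implicit differentiation with a singular Hessian appears in [2, 18, 6], and parts (a) and (b) of Lemma 1 are essentially known from these works.

Several of our tools have precedents. Fitting an objective to a prescribed trajectory follows [4, 9], and noise along fresh coordinates follows [9]. Rotating counterexamples are used for the heavy-ball method in [13]. Amplifying $\kappa$ through a linear lower-level response is used in [5], and virtual iterates in [19]. Projecting the adjoint is an existing device, used for example in [21].

**Comparison with Our Result.** We know of no earlier lower bound that separates the PL and strongly convex cases for warm-started AID. We also know of no earlier complexity bound for SSAID with a singular lower-level Hessian. Appendix I tabulates the rates.

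## 3 Background and Algorithm

**Gradient Estimation.** Under the assumptions below, $\nabla\Phi(x)=\nabla_xf-\nabla^2_{xy}g\,w$ at every $y\in Y^*(x)$ and for every solution $w$ of the adjoint system. These solutions form an affine space, which moves and turns as $x$ changes.

**SSAID Algorithm.** Starting from $(x_0,y_0,v_0)$ and using independent samples, iterate
$$\begin{aligned}
y_{k+1}&=y_k-\alpha\nabla_yG(x_k,y_k;\pi_k),\\
\tilde v_{k+1}&=v_k-\eta\big(\nabla^2_{yy}G(x_k,y_{k+1};\zeta_k')v_k-\nabla_yF(x_k,y_{k+1};\xi_k')\big),\\
v_{k+1}&=\Pi_R(\tilde v_{k+1}),\\
x_{k+1}&=x_k-\beta\big(\nabla_xF(x_k,y_{k+1};\xi_k)-\nabla^2_{xy}G(x_k,y_{k+1};\zeta_k)v_{k+1}\big).
\end{aligned}\tag{2}$$
Here $\Pi_R$ projects onto the ball of radius $R$ about the origin. The case $R=\infty$ is **SSAID**, that is, Algorithm 1 of [22] with shifted indices. We call the case $R<\infty$ **projected SSAID**.

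## 4 Analysis

### 4.1 Definitions and Assumptions

As in [22], the smoothness constants and initial radii are fixed while $\kappa$ grows. We set the smoothness constants to one, write $\mu=1/\kappa$, and take $\sigma\in[0,1]$. Throughout, $\kappa\ge\kappa_0$ for a large absolute constant $\kappa_0$. The symbols $\lesssim$, $\asymp$ and $\mathcal O$ hide absolute constants.

**Assumption 1.** For each $x$, the function $g(x,\cdot)$ attains its minimum $g^*(x)$ and is $\mu$-PL, meaning $\|\nabla_yg\|^2\ge2\mu(g-g^*)$. The function $f(x,\cdot)$ is constant on $Y^*(x)$.

**Assumption 2.** For every sample, $F$, $\nabla F$, $\nabla G$, $\nabla^2_{xy}G$ and $\nabla^2_{yy}G$ are $1$-Lipschitz in $(x,y)$.

**Assumption 3.** The oracles $\nabla F$, $\nabla G$, $\nabla^2_{xy}G$ and $\nabla^2_{yy}G$ are unbiased, with mean squared error at most $\sigma^2$.

**Assumption 4.** $\Phi(x_0)-\inf\Phi\le1$, $\operatorname{dist}(y_0,Y^*(x_0))\le1$ and $\|v_0\|\le\kappa$.

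Assumption 1 follows from the condition of [18, 6] that $g+\varsigma f$ be $\mu$-PL for all small $\varsigma\ge0$. Indeed, for $y,y'\in Y^*(x)$ that condition gives $\varsigma(f(x,y)-f(x,y'))\le\varsigma^2/(2\mu)$, and we let $\varsigma\to0$.

**Definition (Complexity).** Let $\mathcal G_K=\frac1K\sum_{k<K}\|\nabla\Phi(x_k)\|^2$, the quantity whose expectation is bounded in [22]. The complexity $\mathcal C(\epsilon)$ is the least $K$ for which some $\alpha,\eta\in(0,1]$ and $\beta>0$ make SSAID satisfy $\mathbb P(\mathcal G_K\le\epsilon)\ge3/4$ on every instance obeying Assumptions 1–4. An instance includes its initial point. Each iteration makes five oracle calls.

### 4.2 Useful Lemmas

A smooth $\mu$-PL function satisfies quadratic growth and an error bound [17, Theorem 2 and its proof]:
$$\tfrac\mu2\operatorname{dist}^2(y,Y^*(x))\le g(x,y)-g^*(x),\qquad \operatorname{dist}(y,Y^*(x))\le\kappa\|\nabla_yg(x,y)\|.\tag{3}$$
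Let $\mathcal Z=\{(x,y):y\in Y^*(x)\}$. For $z\in\mathcal Z$, let $H(z)=\nabla^2_{yy}g(z)$, and let $Q(z)$ be the orthogonal projector onto its kernel. Put
$$\mathcal V(z)=\{w:H(z)w=\nabla_yf(z)\},\qquad\mathcal V_R(z)=\{w\in\mathcal V(z):\|w\|\le R\}.$$

**Lemma 1.** *Suppose Assumptions 1–3 hold. Let $z=(x,y)$ and $z'$ lie in $\mathcal Z$, and let $R\ge2\kappa$.*

*(a) The nonzero eigenvalues of $H(z)$ lie in $[\mu,1]$, and $\mathcal V_\kappa(z)\neq\emptyset$.*

*(b) $\nabla\Phi(x)=\nabla_xf(z)-\nabla^2_{xy}g(z)w$ for all $w\in\mathcal V(z)$. Moreover $\|\nabla\Phi\|\le2\kappa$, and $\nabla\Phi$ is $L_\Phi$-Lipschitz with $L_\Phi=8\kappa^3$.*

*(c) If $\|v\|\le R$, then $\operatorname{dist}(v,\mathcal V_R(z))\le3\operatorname{dist}(v,\mathcal V(z))$. If $w\in\mathcal V_R(z)$, then $\operatorname{dist}(w,\mathcal V_R(z'))\le6\kappa R\|z-z'\|$.*

### 4.3 Lower Bound Analysis

We first explain informally where the exponents come from. The variable $x$ may have to travel a distance $\epsilon^{-1/2}$. Along the way, the Hessian kernel can turn through a total angle $S\asymp\kappa^2\epsilon^{-1/2}$. Three effects then restrict the step sizes.

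- **Turning.** As $v$ follows the turning space $\mathcal V$, it slides along that space to norm $\kappa S$. Tracking an adjoint of this size requires $\beta\lesssim\eta/(\kappa^4S)$.
- **Lag.** The iterate $y$ trails the solution set, at points where the Hessian can have a negative eigenvalue. Avoiding exponential growth of $v$ requires $\eta\lesssim\alpha/S$.
- **Noise.** Noise also keeps $y$ off the solution set, which requires $\eta K\sigma\sqrt{\kappa\alpha}\lesssim1$.

Together with $\beta K\gtrsim1/\epsilon$ and $\alpha\le1$, these restrictions give the stated bound. We now realize all three in one exactly solvable instance.

#### 4.3.1 Constructing the Lower-level Problem

Let $c_1>0$ be a small absolute constant. Take rescaled step sizes $a,b\in(0,c_1]$, a speed $s>0$ and a noise level $\bar\sigma\ge0$. Set
$$\nu_a=\frac sa,\qquad\nu_b=\frac sb,\qquad\nu=\nu_a+\nu_b,\qquad\delta=\tfrac12\min\big\{\nu,\max\{\nu_a,\bar\sigma\sqrt a\}\big\}.$$
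We require $\nu\le c_1$ and take $\lambda\in[-\delta,\delta]$. Note that $\nu_a/2\le\delta\le\nu/2$.

Fix smooth functions $\chi,\phi:[0,\infty)\to[0,1]$. The function $\chi$ has compact support, equals $1$ on $[0,20]$, and satisfies $|r\chi'(r)|\le1$. The function $\phi$ is supported in $[\frac12,3]$ and equals $1$ on $[1,2]$.

Identify $\mathbb C$ with $\mathbb R^2$. For $X\in\mathbb R$ and $Y=(u,p,t,u_1,u_2,n)\in\mathbb R\times\mathbb C\times\mathbb R^3\times\mathbb R^{5K^2+1}$, define
$$\begin{aligned}
\Gamma(t)&=1+(e^{is}-1)/a+e^{is/2}\sin t,\\
\mathfrak h&=\tfrac12|p|^2-\chi(|p|)\langle p,e^{iu}\Gamma(t)\rangle+\tfrac12|\Gamma(t)|^2,\\
\psi&=\lambda\delta^2\,\phi\big(\|(u_2-u_1,n)\|/\delta\big)\,\big(\cos(t/\delta)-1\big),\\
\mathfrak g(X,Y)&=\tfrac12(u-X)^2+\tfrac12(u_1-X)^2+(u_2-X)^2+\tfrac12\|n\|^2+\mathfrak h+\psi.
\end{aligned}$$
The term $\mathfrak h$ makes the kernel turn. The term $\psi$ converts lag or noise into curvature $-\lambda$ in the coordinate $t$.

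Let $\zeta$ be uniform on the signed basis vectors $\pm\mathbf n_1,\dots,\pm\mathbf n_{5K^2}$ of the $n$-block, and let $\mathbf n_0$ be the remaining basis vector. The noise size $\sigma'$ and initial value $n^0$ are as follows.

- If $\delta=\nu_a/2$, put $\sigma'=0$ and $n^0=0$.
- Otherwise $\delta\le\bar\sigma\sqrt a/2$. Put $\sigma'=\delta\sqrt{(2-a)/a}\le\bar\sigma$ and $n^0=\delta\mathbf n_0$.

For an absolute constant $C_0\ge5$, let
$$\ell=C_0^2\mu,\quad X=x/\ell^2,\quad Y=y/\ell,\quad a=C_0\mu\alpha,\quad b=C_0\mu\eta,\quad\bar\sigma=C_0\sigma/\ell^2.$$
The instance is
$$G=\frac{\ell^3}{C_0}\big(\mathfrak g(X,Y)-2X^2+\sigma'\langle\zeta,n\rangle\big),\qquad F=f_0(x)+\varrho\ell\Big(u-\frac{u_1+2u_2}3\Big).\tag{4}$$

**Lemma 2 (Admissibility).** *There is an absolute $C_0$ with the following property. If $0<\varrho\le\frac12$, $|f_0'|\le\frac12$ and $f_0'$ is $1$-Lipschitz, then (4) satisfies Assumptions 1–3 and $\Phi=f_0$. Moreover, every sample $G(x,\cdot\,;\zeta)$ and every penalty function $g+\varsigma f$ is $\mu$-PL in $y$.*

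#### 4.3.2 Solving the Recursions

Write $v=(\varrho C_0/\ell)V$ and $j=\mathbf e_u+\mathbf e_{u_1}+2\mathbf e_{u_2}$. On (4), SSAID becomes
$$\begin{aligned}
Y_{k+1}&=Y_k-a\big(\nabla_Y\mathfrak g(X_k,Y_k)+\sigma'\pi_k\big),\\
V_{k+1}&=\big(I-b\nabla^2_{YY}\mathfrak g(X_k,Y_{k+1})\big)V_k+b\big(\mathbf e_u-\tfrac13\mathbf e_{u_1}-\tfrac23\mathbf e_{u_2}\big),\\
x_{k+1}&=x_k-\beta\big(f_0'(x_k)+\varrho D_{k+1}/\ell\big),\qquad D_k:=\langle j,V_k\rangle.
\end{aligned}\tag{5}$$
Thus $\varrho D_{k+1}/\ell$ is the hypergradient error. Let $\mathcal A$ be the event that $\pi_0,\dots,\pi_{K-1}$ use distinct coordinates. A union bound gives $\mathbb P(\mathcal A)\ge0.9$.

**Lemma 3 (Helical Trajectory).** *Let $X_k=sk+(s+\sin s)/a$. On $\mathcal A$, the first recursion in (5) has, for $0\le k\le K$, a solution with*
$$u=sk,\quad p=e^{isk},\quad t=0,\quad u_1=X_k-\nu_a,\quad u_2=X_k-\nu_a/2,\quad\|n\|=\|n^0\|.$$

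**Lemma 4 (Adjoint Growth).** *There are real numbers*
$$\theta=1+b\big(\tfrac\lambda2+\mathcal O(s+\nu^2)\big),\quad r=\tfrac{\nu_b-\nu_a}2+\mathcal O(c_1\nu),\quad\nu'=\nu+\mathcal O(c_1\nu),\quad D_\circ=\mathcal O(c_1\nu),$$
*with $\theta$ continuous in $\lambda$, for which the following holds. For each $m_0\in\{\pm1\}$ there is $V_0$ with $\|V_0\|\le3$ such that, along the trajectory of Lemma 3,*
$$D_k=D_\circ-\nu'm_k,\qquad m_{k+1}=\theta m_k+br.$$

**Remark.** The scalar $m_k$ is essentially the kernel component of the adjoint. The term $br$ is the sliding caused by turning. The factor $\theta$ is the amplification caused by negative curvature.

#### 4.3.3 Lower Bound on Stationarity

**Theorem 5.** *There is an absolute $c>0$ with the following property. Let $\epsilon\le\kappa^{-5}$, $\alpha,\eta\in(0,1]$ and $\beta>0$. Suppose that either*

*(i) $K\le c\,(\kappa^8\epsilon^{-2}+\sigma^2\kappa^{21}\epsilon^{-5})$, or*

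*(ii) $\eta\ge\alpha/2$ and $K\le\exp(\epsilon^{-1/2})$.*

*Then there is an instance with scalar $x$, satisfying Assumptions 1–4, on which SSAID has $\mathbb P(\mathcal G_K\ge4\epsilon)\ge0.9$. In particular, $\mathbb E\mathcal G_K>\epsilon$.*

**Remark.** Part (ii) covers the choice $\alpha=\eta$ of [22]. It gives worst-case error at least $4\min\{\kappa^{-5},\log^{-2}K\}$. It already holds with $\sigma=0$, where the block $n$ can be dropped and $y$ has at most six coordinates.

### 4.4 Convergence Analysis

We analyze projected SSAID in two settings. In the second, we show that the projection is unlikely ever to act. Let $\epsilon\le1$. Let $c_\beta\le10^{-3}$ be a small absolute constant and $B\ge1$ a large one. The two settings are
$$\textbf{(P)}\ \ N=1,\qquad\qquad\textbf{(U)}\ \ N=B\kappa^2/\sqrt\epsilon.$$
In both, take
$$R=4\kappa N,\qquad\alpha=\min\Big\{1,\frac{\epsilon}{B^2\sigma^2\kappa^5N^2\max\{N^2,\kappa\}}\Big\},\qquad\eta=\frac\alpha N,\qquad\beta=\frac{c_\beta\alpha}{\kappa^4N^2},\qquad K=\Big\lceil\frac{B\kappa^4N^2}{\alpha\epsilon}\Big\rceil,\tag{6}$$
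with $\alpha=1$ when $\sigma=0$. These choices give
$$\frac{B\kappa^4N^2}\epsilon\le\alpha K\le\frac{2B\kappa^4N^2}\epsilon,\qquad\kappa\alpha\sigma^2\le\frac{\epsilon}{B(\kappa N)^4},\qquad\kappa^2K\alpha^2\sigma^2\le\frac2B.\tag{7}$$
In Lemmas 6–8, Assumptions 1–4 hold, and hidden constants do not depend on $c_\beta$ or $B$. Put $\gamma=\alpha\mu$ and $k_0=\lceil12\gamma^{-1}\log(\kappa N)\rceil<K$.

#### 4.4.1 Bounding Lower-level Error

**Lemma 6 (Initial Phase).** *We have $\|v_k\|\le4\kappa$ for $k\le k_0$, and in setting (U) the projection does not act during these steps. Moreover $\Phi(x_{k_0})-\inf\Phi\le2$ and*
$$\mathbb E\operatorname{dist}^2(y_{k_0},Y^*(x_{k_0}))\lesssim(\mu+c_\beta^2)/(\kappa^2N^4).$$

After time $k_0$ we compare the iterates with a slowly moving point $z_k=(\bar x_k,\bar y_k)\in\mathcal Z$. Write $H_k=H(z_k)$, $Q_k=Q(z_k)$, and
$$h_k=\nabla_xf(x_k,y_{k+1})-\nabla^2_{xy}g(x_k,y_{k+1})v_{k+1},\qquad q_k=x_k-\bar x_k,\qquad e_k=y_k-\bar y_k.$$
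Start with $\bar x_{k_0}=x_{k_0}$, and let $\bar y_{k_0}$ be a point of $Y^*(x_{k_0})$ nearest to $y_{k_0}$. Then set
$$\bar x_{k+1}=\bar x_k-\beta h_k+\gamma q_k,\qquad\bar y_{k+1}=\text{a point of }Y^*(\bar x_{k+1})\text{ nearest to }\bar y_k+\gamma Q_ke_k,$$
with ties broken measurably. The term $\gamma Q_ke_k$ supplies the contraction that $g$ lacks along its solution set.

Let $T$ be the minimum of $K$ and the first $k\ge k_0$ with $\|e_k\|>\mu/8$. Define
$$[u]^2=\frac1K\,\mathbb E\sum_{k_0\le k<T}\|u_k\|^2,\qquad Z=\sqrt{\epsilon/B}+c_\beta[h],$$
$$d_k=\|(x_k,y_{k+1})-z_k\|,\qquad\omega_k=\|z_{k+1}-z_k\|.$$

**Lemma 7 (Tracking).** *We have $\mathbb P(T<K)\lesssim\mu+c_\beta^2+1/B$ and*
$$\kappa[q]+[e]+[d]+[\omega]/\gamma\lesssim Z/(\kappa N)^2.$$

#### 4.4.2 Bounding Linear System and Hypergradient Error

**Lemma 8.** *Let $P_k=\operatorname{dist}(v_k,\mathcal V_R(z_k))$. Then $[P]\lesssim Z$ and $[h-\nabla\Phi(x)]\lesssim Z$.*

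#### 4.4.3 Convergence Rate to Stationarity

**Theorem 9.** *Suppose Assumptions 1–4 hold and $\epsilon\le1$. For suitable absolute $c_\beta$ and $B$, the step sizes and horizon in (6) give $\mathbb P(\mathcal G_K\le\epsilon)\ge3/4$ for*

*(a) projected SSAID with $R=4\kappa$ in setting (P), where $K=\mathcal O(\kappa^4\epsilon^{-1}+\sigma^2\kappa^{10}\epsilon^{-2})$;*

*(b) SSAID without projection in setting (U), where $K=\mathcal O(\kappa^8\epsilon^{-2}+\sigma^2\kappa^{21}\epsilon^{-5})$.*

Theorems 5 and 9(b) together give the main result.

**Corollary 10.** *For $\kappa\ge\kappa_0$, $\sigma\in[0,1]$ and $\epsilon\le\kappa^{-5}$,*
$$\mathcal C(\epsilon)=\Theta\big(\kappa^8\epsilon^{-2}+\sigma^2\kappa^{21}\epsilon^{-5}\big).$$

**Remark.** If every sample $G$ is $\mu$-strongly convex in $y$, then $\|\tilde v_{k+1}\|\le(1-\eta\mu)\|v_k\|+\eta\le\kappa$ by induction, so the projection never acts. Part (a) then applies to SSAID itself. At constant success probability, it lowers the exponent $14$ of [22] to $10$, without their stability hypothesis on the lower iterates. We do not claim that $10$ is sharp.

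## 5 Conclusion

Replacing strong convexity by the PL condition slows optimally tuned SSAID from the rate $K^{-1/2}$ to exactly $K^{-1/5}$. With equal auxiliary step sizes, no polynomial rate survives. Bounding the adjoint by a projection restores $K^{-1/2}$.

**Future Research Directions.** Our lower bound concerns the averaged criterion and constant step sizes, as does the theorem of [22]. The hard instance, including its initial point, depends on the step sizes and the horizon. Time-varying steps and the best iterate are not covered. Our upper bounds hold in probability, and a matching bound in expectation remains open.

## Appendix A. Proof of Lemma 1

Write $H=H(z)\succeq0$, $Q=Q(z)$ and $J=\nabla^2_{xy}g(z)$. Expanding the PL inequality along an eigenvector with eigenvalue $\lambda$ gives $\lambda^2\ge\mu\lambda$. This proves the claim about eigenvalues.

By (3), for each $h$ there is $y+e\in Y^*(x+h)$ with $\|e\|\le\kappa\|h\|$. Taylor expansion gives $J^\top h+He=o(\|h\|)$, so $QJ^\top=0$.

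Conversely, suppose $J^\top h+He=0$. By (3), $y+e$ is within $\kappa\|(h,e)\|^2$ of $Y^*(x+h)$. Since $f(x+h,\cdot)$ is constant on that set,
$$|\Phi(x+h)-f(x+h,y+e)|\le\kappa\|(h,e)\|^2.$$
Taking $h=0$ and $e\in\ker H$ shows $Q\nabla_yf(z)=0$. Hence $w^0=H^+\nabla_yf(z)$ lies in $\mathcal V_\kappa(z)$. Taking $e=-H^+J^\top h$ gives the gradient formula with $w^0$, and therefore $\|\nabla\Phi\|\le2\kappa$. The identity $JQ=0$ extends the formula to all of $\mathcal V(z)$.

Next, $\operatorname{dist}(w,\mathcal V(z'))\le\kappa\|H(z')w-\nabla_yf(z')\|$. So for $w\in\mathcal V(z)$,
$$\operatorname{dist}(w,\mathcal V(z'))\le\kappa(1+\|w\|)\|z-z'\|.\tag{8}$$
Given $x'$, use (3) to choose $z'=(x',y')\in\mathcal Z$ with $\|z-z'\|\le2\kappa\|x-x'\|$. Applying (8) to $w^0$ gives
$$\|\nabla\Phi(x)-\nabla\Phi(x')\|\le(1+\kappa+2\kappa^2)\|z-z'\|\le8\kappa^3\|x-x'\|.$$

For (c), let $w=w^0+Qv$ be the projection of $v$ onto $\mathcal V(z)$. Put $d=\|v-w\|$ and $t=d/(d+R/2)$. The point $(1-t)w+tw^0\in\mathcal V(z)$ has norm at most $(1-t)(R+d)+tR/2=R$. Its distance from $w$ is $t\|Qv\|\le2d$. This proves the first claim, and the second follows from (8). ∎

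## Appendix B. Proof of Lemma 2

Note that $|\Gamma|\le3$. For $|p|\le20$ we have $\mathfrak h=\frac12|p-e^{iu}\Gamma(t)|^2$. For $|p|\ge20$ we have
$$|\nabla_p\mathfrak h|\ge|p|-6,\qquad0<\mathfrak h\le\tfrac12(|p|+3)^2,\qquad|\partial_u\mathfrak h|\le3|p|.$$
So everywhere $0\le\mathfrak h\le2|\nabla_p\mathfrak h|^2$ and $|\partial_u\mathfrak h|\le5|\nabla_p\mathfrak h|$.

Let $\mathfrak g_0=\mathfrak g-\psi$. Then $|u-X|\le|\partial_u\mathfrak g_0|+5|\nabla_p\mathfrak g_0|$, and hence $0\le\mathfrak g_0\lesssim\|\nabla_Y\mathfrak g_0\|^2$. On the support of $\psi$,
$$\mathfrak g_0\ge\tfrac13(u_1-u_2)^2+\tfrac12\|n\|^2\ge\delta^2/12,\qquad|\psi|\le2\delta^3,\qquad\|\nabla\psi\|\lesssim\delta^2.$$
For small $c_1$ it follows that $\frac12\mathfrak g_0\le\mathfrak g\le2\mathfrak g_0$ and $\|\nabla_Y\mathfrak g\|\ge\frac12\|\nabla_Y\mathfrak g_0\|$. Thus $\mathfrak g$ is PL with an absolute constant. Its minimizers are
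$$u=u_1=u_2=X,\qquad n=0,\qquad p=e^{iX}\Gamma(t),\qquad t\in\mathbb R.$$
On this set $f=f_0(x)$.

The second and third $Y$-derivatives of $\mathfrak g$ have bounded operator norm, uniformly in the dimension. For $\mathfrak h$ this holds because $\chi$ has compact support. For $\psi$ the two norms are $\mathcal O(|\lambda|)$ and $\mathcal O(|\lambda|/\delta)$. Choose $C_0\ge5$ to exceed these bounds and the reciprocal of the PL constant.

After rescaling, $g$ is $\mu$-PL, $\|\nabla^2_{yy}G\|\le\ell\le\frac12$, and $\nabla^2_{yy}G$ is $1$-Lipschitz. Also $\nabla^2_{xx}G=0$, and $\nabla^2_{xy}G=-j^\top/C_0$ has norm at most $\frac12$. The only noise is in $\nabla_yG$, and its norm is $\ell^2\sigma'/C_0\le\sigma$. Finally $\|\nabla F\|^2\le\frac14+\frac14\cdot\frac{14}9<1$.

Up to a function of $x$, adding $\varsigma f$ shifts $X$ by one amount in the first square of $\mathfrak g$ and by a common amount in the next two. The PL argument is unchanged.

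Up to a constant, passing to a sample replaces $\frac12\|n\|^2$ by $\frac12\|n+\sigma'\zeta\|^2$. If $\sigma'\ne0$ then $\sigma'\ge4\delta$, so this term is at least $\delta^2/2$ on the support of $\psi$. The argument applies again. ∎

## Appendix C. Proofs of Lemmas 3 and 4

**Lemma 3.** At $t=0$ we have $\nabla\psi=0$. At $p=e^{iu}$ and $t=0$,
$$\nabla_p\mathfrak h=-\frac{e^{iu}(e^{is}-1)}a,\qquad\partial_u\mathfrak h=\frac{\sin s}a,\qquad\partial_t\mathfrak h=\frac{\langle e^{is}-1,e^{is/2}\rangle}a=0.$$
So one step multiplies $p$ by $e^{is}$, leaves $t$ at zero, and adds $s$ to each of $u,u_1,u_2$.

If $\sigma'=0$, then $n$ stays zero. Otherwise, on $\mathcal A$ each new sample is orthogonal to the current $n$, and $(1-a)^2\delta^2+a^2\sigma'^2=\delta^2$. ∎

**Lemma 4.** Along the trajectory, $\|(u_2-u_1,n)\|\in[\delta,\sqrt2\,\delta]$, so $\nabla^2\psi=-\lambda\mathbf e_t\mathbf e_t^\top$. The Hessian splits into a block for $(u,p,t)$ and the block $\operatorname{diag}(1,2,I)$ for $(u_1,u_2,n)$. Start the second block of $V$ at its fixed point $(-\frac13,-\frac13,0)$. Then $D_k=V_{k,u}-1$.

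Put $W_k=(V_{k,u},e^{-isk}V_{k,p},V_{k,t})\in\mathbb R^4$ and $\Omega=\mathbf e_3\mathbf e_2^\top-\mathbf e_2\mathbf e_3^\top$. The function $\mathfrak h$ is invariant under $(u,p)\mapsto(u+\varphi,e^{i\varphi}p)$. Therefore
$$W_{k+1}=(I-b\hat H)e^{-s\Omega}W_k+b\mathbf e_1,$$
where, writing $\Gamma(0)=\Gamma_1+i\Gamma_2$,
$$\hat H=\begin{pmatrix}1+\Gamma_1&\Gamma_2&-\Gamma_1&\sin\frac s2\\ \Gamma_2&1&0&-\cos\frac s2\\-\Gamma_1&0&1&-\sin\frac s2\\ \sin\frac s2&-\cos\frac s2&-\sin\frac s2&1-\lambda\end{pmatrix}.$$
Here $\Gamma_1=1+\mathcal O(s)$ and $\Gamma_2=\nu_a+\mathcal O(s)$. Since also $s^2/b\le s$, we can write $(I-b\hat H)e^{-s\Omega}=I-b(H_\circ+E)$ with
$$H_\circ=\begin{pmatrix}2&0&-1&0\\0&1&0&-1\\-1&0&1&0\\0&-1&0&1\end{pmatrix},\qquad E=\nu_b\Omega+\nu_a(\mathbf e_1\mathbf e_2^\top+\mathbf e_2\mathbf e_1^\top)-\lambda\mathbf e_4\mathbf e_4^\top+\mathcal O(s).$$
Because $s\le c_1\nu$, we have $\|E\|\lesssim\nu$.

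The kernel of $H_\circ$ is spanned by $\tau=(0,1,0,1)$. The vector $\bar w=(1,0,1,0)$ satisfies $\bar w\perp\tau$ and $H_\circ\bar w=\mathbf e_1$. Up to errors $\mathcal O(s)$,
$$\tau^\top E\tau=-\lambda,\qquad\bar w^\top E\tau=\nu,\qquad\tau^\top E\bar w=\nu_a-\nu_b,\qquad\bar w^\top E\bar w=0.$$

A simple eigenvalue and its eigenvector depend smoothly on the matrix [3, Chapter II]. So there are a real $\vartheta=\mathcal O(\nu)$, continuous in $\lambda$, and a real vector $\tau'=\tau+\mathcal O(\nu)$ with
$$(H_\circ+E)\tau'=\vartheta\tau'.$$
The map $(w,r)\mapsto H_\circ w+r\tau$ is invertible on $\tau^\perp\times\mathbb R$. So there are also $w=\bar w+\mathcal O(\nu)$ and $r=\mathcal O(\nu)$ with
$$(H_\circ+E)w+r\tau'=\mathbf e_1.$$
Multiply each of these two equations by $\tau^\top$ and by $\bar w^\top$. Up to errors $\mathcal O(s+\nu^2)$, which are $\mathcal O(c_1\nu)$, this gives
$$\vartheta=-\lambda/2,\qquad\tau_1'=-\nu,\qquad r=(\nu_b-\nu_a)/2,\qquad w_1=1.$$
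With $\theta=1-b\vartheta$, the sequence $W_k=w+m_k\tau'$ solves the recursion. Take $D_\circ=w_1-1$ and $\nu'=-\tau_1'$. Finally, $\|V_0\|^2=4+\frac29+\mathcal O(\nu)\le9$. ∎

## Appendix D. Proof of Theorem 5

The constants are chosen in the order $C_0$, $c_1$, $c$, $\kappa_0$. Since $\epsilon\le\kappa^{-5}$, either hypothesis gives $\log K\le\epsilon^{-1/2}$.

**Step 1: very small step sizes.** Let $f_1'=2\sqrt\epsilon$ on $[-1/(4\sqrt\epsilon),\infty)$. To the left of this interval, let $f_1'$ fall to zero with unit slope and stay there. Then $f_1(0)-\inf f_1\le1$. In each of the following cases, take scalar $y$, no noise, and $x_0=v_0=0$.

- If $\beta K\le1/(8\epsilon)$, take $g=\mu y^2/2$, $f=f_1(x)$ and $y_0=0$. Then $x_k\ge-1/(4\sqrt\epsilon)$ throughout.
- If $\eta\mu K\le\frac12$, take $g=\mu y^2/2+xy/2$, $f=f_1(x)-4\sqrt\epsilon(x+2\mu y)$ and $y_0=0$. Then $\Phi=f_1$. The estimated hypergradient is $f_1'(x_k)-4\sqrt\epsilon(1-\eta\mu)^{k+1}\le0$, so $x_k\ge0$.
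- If $\alpha\mu K\le\frac12$, take $g=\mu y^2/2$, $f=2\sqrt\epsilon\,\phi_0(y)\sin x$ and $y_0=1$. Here $\phi_0$ is a fixed smooth function supported in $[-\frac12,\frac12]$ with $\phi_0(0)=1$. Then $y_k\ge\frac12$ and $x_k=0$.

Each instance is admissible and has $\mathcal G_K=4\epsilon$. We may therefore assume $\beta K\ge1/(8\epsilon)$ and $\min\{a,b\}K\ge1$. In particular $K\ge1/c_1$.

**Step 2: choosing $s$ and $\lambda$.** Put
$$S=\frac1{8\ell^2\sqrt\epsilon}\asymp\frac{\kappa^2}{\sqrt\epsilon},\qquad s=\min\Big\{\frac SK,\ \frac{c_1}2\sqrt{\frac{\min\{a,b\}}K}\Big\},\qquad\Lambda_*=8\log\frac1\nu.$$
Then $\nu\le c_1$, $\nu sK\le c_1^2$ and $sK\ge c_1/2$. There are two cases.

- *Case A: $sK=S$.* Here $\nu\ge s\ge1/K$, so $\Lambda_*\le8\epsilon^{-1/2}$.
- *Case B: $sK<S$.* Here $\nu sK\ge c_1^2/4$, so $\nu\gtrsim1/S$ and $\Lambda_*\lesssim\log(1/\epsilon)$.

Let $\Lambda(\lambda)=K(\theta-1)$. We have
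$$bK(s+\nu^2)\le bK\nu_a(a+2\nu_a)+2\nu sK\le6c_1bK\delta+2c_1^2.$$
For small $c_1$, Lemma 4 therefore gives $|\Lambda(\lambda)-bK\lambda/2|\le(bK\delta+1)/4$. Hence $\Lambda(-\delta)\le\frac14$ and $\Lambda(\delta)\ge(bK\delta-1)/4$.

If $\Lambda(\delta)\ge\Lambda_*$, use continuity to choose $\lambda$ with $\Lambda(\lambda)=\Lambda_*$. Otherwise choose $\lambda=\delta$. In both cases $\Lambda=\Lambda(\lambda)$ lies in $[-\frac14,\Lambda_*]$.

**Step 3: the hypergradient error is large.** Give $m_0$ the sign of $r$, so that
$$|m_k|=\theta^k+b|r|\sum_{i<k}\theta^i.$$
We have $\theta^i\ge\frac34$ for $i\le K$, and $\theta^i\ge\frac34e^{\Lambda/8}$ for $K/4\le i\le K$. The first bound gives $|m_k|\ge\frac34$, and thus $|D_k|\asymp\nu|m_k|$. The second, applied to the indices $k\ge K/2$, gives
$$\bar D:=\Big(\frac1K\sum_{k=1}^KD_k^2\Big)^{1/2}\gtrsim\nu\,(1+b|r|K)\,e^{\Lambda/8}.$$
We claim that
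$$\bar D\ge6\ell\sqrt\epsilon.\tag{9}$$

If $\Lambda=\Lambda_*$, then $\bar D\gtrsim1$, and (9) holds for large $\kappa_0$.

Suppose instead that $\Lambda<\Lambda_*$. Then $\lambda=\delta$ and $e^{\Lambda/8}\gtrsim(1+bK\delta)^2$. If $b\le a/2$, then $\nu_b-\nu_a\ge\nu/3$, so $b|r|\ge s/7$. If $b\ge a/2$, then $bK\delta\ge sK/4$. Either way,
$$\bar D\gtrsim\nu sK\,(1+bK\delta).\tag{10}$$
In Case B this is $\gtrsim1$, and (9) holds.

In Case A we have $bK\delta\le4\Lambda_*+1\le33\epsilon^{-1/2}<S/4$. This rules out $b\ge a/2$, so hypothesis (i) is in force. It also rules out $\delta=\nu/2$, because $bK\nu\ge S$. Consequently
$$2\delta=\max\{s/a,\bar\sigma\sqrt a\}\gtrsim\max\{\kappa s,(s\bar\sigma^2)^{1/3}\}.$$
By (10) and $\nu b\ge s$, we have $\bar D\gtrsim S^2\delta$. Substituting $s=S/K$ and $\bar\sigma\asymp\sigma\kappa^2$ gives
$$\frac{\bar D}{\ell\sqrt\epsilon}\gtrsim\max\Big\{\frac{\kappa^8\epsilon^{-2}}K,\ \Big(\frac{\sigma^2\kappa^{21}\epsilon^{-5}}K\Big)^{1/3}\Big\}.$$
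For small $c$, hypothesis (i) now gives (9).

**Step 4: choosing $f$.** Let $\varrho=3\ell\sqrt\epsilon/\bar D\le\frac12$. At the points $x_k=\ell^2X_k$, $0\le k<K$, prescribe
$$f_0'(x_k)=-\ell^2s/\beta-\varrho D_{k+1}/\ell.$$
Interpolate $f_0'$ linearly between these points. Outside their range, bring it to zero with slope $\pm1$ and keep it there.

With this choice, the last line of (5) reads $x_{k+1}=x_k+\ell^2s$. Start SSAID at the initial values given by Lemmas 3 and 4. By induction, it follows the prescribed trajectory on $\mathcal A$.

We have $\ell^2s/\beta\le\ell^2S/(\beta K)\le\sqrt\epsilon$, while $\varrho D_{k+1}/\ell$ has root mean square $3\sqrt\epsilon$. So the root mean square of $f_0'(x_k)$ lies in $[2\sqrt\epsilon,4\sqrt\epsilon]$. In particular, $\mathcal G_K\ge4\epsilon$ on $\mathcal A$.

**Step 5: checking the assumptions.** Let $m_*=\max_{1\le k\le K}|m_k|$. Since $b|r|K\le\frac43|m_K|$,
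$$|m_{k+1}-m_k|\le3\Lambda_*m_*/K\qquad(1\le k<K).$$
Hence at least $K/(6\Lambda_*)$ indices have $|m_k|\ge m_*/2$, which gives $\nu m_*\lesssim\sqrt{\Lambda_*}\,\bar D$. It follows that
$$|f_0'|\lesssim\sqrt{\Lambda_*\epsilon}\lesssim\epsilon^{1/4},\qquad\frac{|f_0'(x_{k+1})-f_0'(x_k)|}{x_{k+1}-x_k}\lesssim\frac{\Lambda_*^{3/2}\sqrt\epsilon}{\ell^2sK}.$$
In Case A, the last ratio is $\mathcal O(\epsilon^{1/4})$. In Case B, it is $\mathcal O(\kappa^2\sqrt\epsilon\log^{3/2}(1/\epsilon))$, and $\kappa^2\sqrt\epsilon\le\epsilon^{1/10}$. So for large $\kappa_0$, the function $f_0'$ is $1$-Lipschitz with $|f_0'|\le\frac12$, and Lemma 2 applies.

For Assumption 4, note that
$$\int|f_0'|\le\ell^2S\cdot4\sqrt\epsilon+\tfrac14<1,\qquad\operatorname{dist}(y_0,Y^*(x_0))\lesssim\ell,\qquad\|v_0\|\le3\varrho\kappa/C_0\le\kappa.\qquad∎$$

## Appendix E. Proof of Lemma 6

In setting (P), the projection bounds $v_k$. In setting (U), we have $\|\tilde v_{k+1}\|+1\le(1+\eta)(\|v_k\|+1)$. Also $\eta k_0\le13\kappa\log(\kappa N)/N\le\frac12$, because $N\ge\kappa^2$. So $\|\tilde v_k\|<4\kappa$ for $k\le k_0$.

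In both settings, $\|x_{k+1}-x_k\|\le5\kappa\beta$ for $k<k_0$. By Lemma 1(b), $\Phi$ increases by at most $10\kappa^2\beta k_0\le1$.

Let $\Delta_k=g(x_k,y_k)-g^*(x_k)$ and $\mathsf g_k=\|\nabla_yg(x_k,y_k)\|$. Let $\hat y$ be a point of $Y^*(x_{k+1})$ nearest to $y_{k+1}$. Since $\|\nabla^2_{xy}g\|\le1$, (3) and Young's inequality give
$$\begin{aligned}\Delta_{k+1}&\le g(x_k,y_{k+1})-g(x_k,\hat y)+5\kappa\beta\|y_{k+1}-\hat y\|\\&\le g(x_k,y_{k+1})-g^*(x_k)+\tfrac\alpha4\mathsf g_{k+1}^2+25\kappa^4\beta^2/\alpha.\end{aligned}$$
Put $U_k=\Delta_k-\frac\alpha4\mathsf g_k^2$. By smoothness, $\Delta_k/2\le U_k\le\Delta_k$ and $U_0\le\frac12$. The descent inequality for the $y$-step and the PL condition yield
$$\mathbb EU_{k+1}\le(1-\gamma/2)\,\mathbb EU_k+\alpha^2\sigma^2/2+25\kappa^4\beta^2/\alpha.$$
Unrolling and using (3), we obtain
$$\mathbb E\operatorname{dist}^2(y_{k_0},Y^*(x_{k_0}))\lesssim\kappa(\kappa N)^{-6}+\kappa^2\alpha\sigma^2+\kappa^6\beta^2/\alpha^2.$$
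The claim follows from (6) and (7). ∎

## Appendix F. Proof of Lemma 7

Let $\mathbb E_k$ denote expectation given all samples drawn before iteration $k$. Let $n_k^y,n_k^v,n_k^x$ be the sampling errors in the three update directions of (2). Each is centered given everything computed before it. Their conditional second moments are at most $\sigma^2$, $2\sigma^2R^2$ and $2\sigma^2R^2$, respectively. Also $\|h_k\|\le2R$ and $\|n_k^x\|\le4R$.

**The error in $x$.** We have $q_{k+1}=(1-\gamma)q_k-\beta n_k^x$ and $q_{k_0}=0$. Therefore
$$\|q_k\|\le\frac{4\beta R}\gamma,\qquad\kappa^2\,\mathbb E\|q_k\|^2\le\frac{2\kappa^2\beta^2\sigma^2R^2}\gamma\le\kappa\alpha\sigma^2.\tag{11}$$
By (7), $\kappa[q]\le Z/(\kappa N)^2$.

**The error in $y$.** Since $H_kQ_k=0$, the gradient $\nabla_yg(\bar x_{k+1},\bar y_k+\gamma Q_ke_k)$ has norm at most $\|\bar x_{k+1}-\bar x_k\|+\gamma^2\|e_k\|^2/2$. By (3),
$$\|\bar y_{k+1}-\bar y_k-\gamma Q_ke_k\|\le\kappa\beta\|h_k\|+\alpha\|q_k\|+\tfrac\alpha2\|e_k\|^2.\tag{12}$$
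Also $\|\nabla_yg(x_k,y_k)-H_ke_k\|\le\|q_k\|+\frac12\|e_k\|^2$. Let $A_k=I-\alpha H_k-\gamma Q_k$, which has norm at most $1-\gamma$ by Lemma 1(a). For $k<T$ we obtain
$$e_{k+1}=A_ke_k-\alpha n_k^y+r_k,\qquad\|r_k\|\le\tfrac\gamma8\|e_k\|+2\alpha\|q_k\|+\kappa\beta\|h_k\|.$$
By (11), $\|r_k\|\le\gamma\mu/64+10\kappa\beta R\le\gamma\mu/16$.

Split $e=e'+e''$, where $e'_{k_0}=e_{k_0}$ and $e'_{k+1}=A_ke'_k-\alpha n_k^y$. For $k\le T$,
$$\|e''_k\|\le\sum_{k_0\le i<k}(1-\gamma)^{k-1-i}\|r_i\|\le\mu/16.\tag{13}$$
Sum the inequality $\mathbb E_k\|e'_{k+1}\|^2\le(1-\gamma)\|e'_k\|^2+\alpha^2\sigma^2$ up to the stopping time $T$. This gives
$$\mathbb E\|e'_T\|^2+\gamma K[e']^2\le\mathbb E\|e_{k_0}\|^2+K\alpha^2\sigma^2.\tag{14}$$
If $T<K$, then $\|e'_T\|\ge\mu/16$ by (13). Markov's inequality, Lemma 6 and (7) give the bound on $\mathbb P(T<K)$.

By Lemma 6 and (7), (14) also gives $[e']\lesssim Z/(\kappa N)^2$. Young's convolution inequality, applied to (13), gives
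$$[e'']\le\frac{[r]}\gamma\le\frac{[e]}8+2\kappa[q]+\frac{c_\beta[h]}{(\kappa N)^2}.$$
Hence $[e]\lesssim Z/(\kappa N)^2$.

**The remaining terms.** For $k<T$, the $y$-update and (12) give
$$d_k\le2\|q_k\|+2\|e_k\|+\alpha\|n_k^y\|,\qquad\omega_k\le2\big(\gamma\|e_k\|+\alpha\|q_k\|+\kappa\beta\|h_k\|\big).$$
Since $\alpha\sigma\le Z/(\kappa N)^2$ by (7), the bounds on $[d]$ and $[\omega]$ follow. ∎

## Appendix G. Proof of Lemma 8

For every $w\in\mathcal V(z_k)$,
$$\tilde v_{k+1}-w=(I-\eta H_k)(v_k-w)-\eta n_k^v+\eta\iota_k,\qquad\|\iota_k\|\le2Rd_k.\tag{15}$$
The term $\iota_k$ accounts for evaluating the derivatives at $(x_k,y_{k+1})$ instead of $z_k$.

Let $w_k$ be the point of $\mathcal V_R(z_k)$ nearest to $v_k$. By Lemma 1(a) and (c),
$$\|(I-\eta H_k)(v_k-w_k)\|^2\le P_k^2-\eta\mu\operatorname{dist}^2(v_k,\mathcal V(z_k))\le(1-\eta\mu/9)P_k^2.$$
The map $\Pi_R$ is nonexpansive and fixes $w_k$. So Lemma 1(c) gives $P_{k+1}\le\|\tilde v_{k+1}-w_k\|+6\kappa R\omega_k$. By Young's inequality,
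$$\mathbb E_kP_{k+1}^2\le\Big(1-\frac{\eta\mu}{18}\Big)P_k^2+4\eta^2\sigma^2R^2+\frac{19}{\eta\mu}\,\mathbb E_k\big(2\eta Rd_k+6\kappa R\omega_k\big)^2.$$
Sum up to $T$, using $P_{k_0}\le5\kappa$ and $\eta\mu=\gamma/N$:
$$[P]\lesssim\frac\kappa{\sqrt{\eta\mu K}}+\sigma R\sqrt{\kappa\eta}+\kappa R[d]+\kappa RN\frac{[\omega]}\gamma.$$
The first two terms are $\lesssim\sqrt{\epsilon/B}$ by (7). The last two are $\lesssim Z$ by Lemma 7, since $\kappa RN=4(\kappa N)^2$.

Finally, apply Lemma 1(b) at $z_k$ with $w=w_k$, and use (15):
$$\|h_k-\nabla\Phi(x_k)\|\le P_k+4Rd_k+\eta\|n_k^v\|+L_\Phi\|q_k\|.$$
Each term on the right has $[\,\cdot\,]$-norm $\lesssim Z$. ∎

## Appendix H. Proof of Theorem 9

**Stationarity of the projected method.** Since $L_\Phi\beta\le1$,
$$\mathbb E_k\Phi(x_{k+1})\le\Phi(x_k)-\tfrac\beta2\|\nabla\Phi(x_k)\|^2+\tfrac\beta2\,\mathbb E_k\|h_k-\nabla\Phi(x_k)\|^2+L_\Phi\beta^2\sigma^2R^2.$$
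Sum from $k_0$ up to $T$, and apply Lemma 6, Lemma 8 and (7). For an absolute $C$ independent of $c_\beta$ and $B$,
$$[\nabla\Phi(x)]+[h]\le C\sqrt{\epsilon/(c_\beta B)}+Cc_\beta[h].$$
Here $[h]\le2R$ is finite. Fix $c_\beta\le1/(2C)$ so small that Lemma 7 gives $\mathbb P(T<K)\le\frac18$ for all large $B$ and $\kappa_0$. From now on, hidden constants may depend on this absolute $c_\beta$. We obtain
$$[\nabla\Phi(x)]+Z\lesssim\sqrt{\epsilon/B}.\tag{16}$$
The first $k_0$ iterates add at most $4\kappa^2k_0/K\lesssim\epsilon/B$ to $\mathcal G_K$. By Markov's inequality, in both settings,
$$\mathbb P(T<K\ \text{ or }\ \mathcal G_K>\epsilon)\le\tfrac18+\mathcal O(1/B).$$
This proves (a).

**Removing the projection in setting (U).** Choose $w^\circ_{k_0}\in\mathcal V_\kappa(z_{k_0})$, and let $w^\circ_{k+1}$ be the projection of $w_k^\circ$ onto $\mathcal V_{2\kappa}(z_{k+1})$. By Lemma 1(c), $\|w_{k+1}^\circ-w_k^\circ\|\le12\kappa^2\omega_k$. Define
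$$M_{k_0}=0,\qquad M_{k+1}=(I-\eta H_k)M_k-\eta n_k^v.$$
Suppose the projection has not acted before step $k<T$. Iterating (15) with $w=w_k^\circ$, and using $\|I-\eta H_k\|\le1$, gives
$$\|\tilde v_{k+1}\|\le7\kappa+\|M_{k+1}\|+\Sigma,\qquad\Sigma:=\sum_{k_0\le i<T}\big(2\eta Rd_i+12\kappa^2\omega_i\big).$$
Note that $\eta R=4\kappa^2\gamma$. By Cauchy–Schwarz, Lemma 7, (7) and (16),
$$\mathbb E\Sigma\lesssim\frac{\gamma KZ}{N^2}\lesssim\frac{\sqrt B\,\kappa^3}{\sqrt\epsilon}=\frac R{4\sqrt B}.$$
Next, $\mathbb E_k\|M_{k+1}\|^2\le\|M_k\|^2+2\eta^2\sigma^2R^2$. Stopping when $\|M_k\|$ first reaches $R/4$ gives
$$\mathbb P\Big(\max_{k\le K}\|M_k\|\ge R/4\Big)\le32K\eta^2\sigma^2\le64/B.$$
So with probability $1-\mathcal O(B^{-1/2})$, both $\Sigma$ and $\max_k\|M_k\|$ are at most $R/4$. On that event, induction gives $\|\tilde v_{k+1}\|\le7\kappa+R/2<R$ for all $k<T$.

Run SSAID and projected SSAID on the same samples. With probability at least $\frac78-\mathcal O(B^{-1/2})$, they coincide for all $K$ iterations and $\mathcal G_K\le\epsilon$. Taking $B$ large proves (b). ∎

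## Appendix I. Discussions of Related Work

The table lists stochastic complexities at $\sigma\asymp1$. The cited works differ in their oracles and regularity assumptions. In particular, the penalty methods use only gradients. Our upper bounds hold with probability $3/4$.

| Lower level | Algorithm | Oracle complexity |
|---|---|---|
| Strongly convex | stocBiO [15], AmIGO [1] | $\tilde{\mathcal O}(\kappa^9\epsilon^{-2})$ |
| Strongly convex | SSAID [22] | $\mathcal O(\kappa^{14}\epsilon^{-2})$ |
| PL | Penalty method [18] | $\tilde{\mathcal O}(\mathrm{poly}(\kappa)\,\epsilon^{-7/2})$ |
| PL | Penalty method [6] | $\tilde{\mathcal O}(\kappa^{12}\epsilon^{-3})$ |
| PL | SSAID with $\eta\ge\alpha/2$ (Theorem 5) | $>\exp(\epsilon^{-1/2})$ |
| PL | SSAID with the best constant steps (Corollary 10) | $\Theta(\kappa^{21}\epsilon^{-5})$ |
| PL | Projected SSAID (Theorem 9) | $\mathcal O(\kappa^{10}\epsilon^{-2})$ |
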